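\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\set}[1]{\mathcal{#1}}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Lemma}[Proposition]{Lemma}

\begin{document}
\title{Computationally Bounded Gambling\\ and R\'enyi Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At fair odds, a horse race is worth the R\'enyi divergence of order $1/(1-\beta)$ to a gambler with power utility of exponent $\beta<1$.
We ask how much of this value survives when the races are dependent and the bets must be computed from a circuit for the exact conditional winning probabilities.
Guarantees are to first order in $n$, in the worst case over all sequences of races whose likelihood ratio matches, in law and within a factor of two, that of $n$ repetitions of a fixed race with rational parameters.
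Under the nonuniform exponential time hypothesis, the best that polynomial-size gamblers can guarantee is the R\'enyi divergence of order $1+\beta$ or, for $\beta$ below a threshold, the Chernoff information divided by $|\beta|$.
For gamblers of size $2^{\tau n}$, we give an explicit achievable curve that rises from this value to the unconstrained one.
Any given interior point of the curve is optimal if and only if exhaustive search has the optimal nonuniform exponent for circuit satisfiability.
\end{abstract}

\section{Introduction}

Suppose that horse $i\in\{1,\ldots,m\}$ wins with probability $p_i>0$ and pays $1/r_i$ for $1$, where $r$ is a probability vector.
A gambler whose wealth is multiplied by the random factor $S$ has utility
\begin{equation}
U_\beta(S)\triangleq\frac1\beta\log\E[S^\beta],
\end{equation}
where $\beta\in(-\infty,0)\cup(0,1)$.
Put $\alpha\triangleq1/(1-\beta)$.
Bleuler, Lapidoth, and Pfister \cite[Theorem~1]{BLP} showed that the largest utility is the R\'enyi divergence $D_\alpha(p\|r)$, attained by the bets $g_i\propto p_i^\alpha r_i^{1-\alpha}$.
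Kelly's bets $p_i$ \cite{Kelly} yield only $D_{1+\beta}(p\|r)$, which is strictly less unless $p=r$.

Both statements cover dependent races, because a sequence of winners can be treated as one horse.
The two strategies then differ in what they ask of the gambler.
Kelly's needs the conditional winning probabilities of the next race.
The optimal one needs a sum over all continuations of the sequence.

We show that, under standard hypotheses, this difficulty cannot be avoided.
Fix rational $p\ne r$.
The gambler is handed a complete description of a sequence of dependent races whose likelihood ratio is distributed essentially as in $n$ independent repetitions of $(p,r)$.
With unlimited computation, her utility would be $nD_\alpha(p\|r)+O(1)$.
In the worst case over such sequences, and to first order in $n$, the following holds:
\begin{enumerate}[a)]
\item Under the nonuniform exponential time hypothesis (ETH), no polynomial-size gambler improves on putting half of the initial wealth aside and following Kelly with the rest; see Theorem~\ref{thm:poly}.
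For $\beta\in(0,1)$, none improves on Kelly's strategy itself.
\item Under the nonuniform strong ETH, the best utility at size $2^{\tau n}$ is an explicit function of $\tau$.
Conversely, any exponential improvement on exhaustive search for circuit satisfiability yields a better gambler; see Theorem~\ref{thm:curve}.
\item With side information, and again under the nonuniform ETH, polynomial-size gamblers obtain an unconditional quantity in place of the conditional R\'enyi divergence of \cite{BLP}; see Theorem~\ref{thm:side}.
\end{enumerate}

The results of \cite{BLP} have been extended to universal strategies for independent races \cite{BLP2}, to quantum and resource-theoretic settings \cite{DS,ARO}, and to several lotteries \cite{DHT}, without limits on computation.
That serial dependence makes race-by-race optimization suboptimal for nonlogarithmic utilities is classical \cite{Hakansson}.
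The closest computational work that we know concerns autoregressive models.
At even odds, $g$ is the power distribution of \cite{KaranDu}, which is approximated by Monte Carlo rollouts in \cite{Ji}.
Exact maximization and conditioning are hard for such models \cite{PachetRoy}, and there are lower bounds for algorithms that can only sample and evaluate a model \cite{BlockPolyanskiy,Huang}.
These results do not determine our gambler's utility: she can read the model, and she may miss her target probabilities by subexponential factors at no first-order cost.

Our converse hides rare outcomes behind satisfiability instances.
It uses the two-point decomposition familiar from Skorokhod embedding \cite{Obloj}, a covering argument in the style of Ko \cite{Ko}, and the exponential amplification of Paturi and Pudl\'ak \cite{PP}.
Our strategy combines rollouts with approximate counting \cite{Stockmeyer,JVV}.

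Section~\ref{sec:prelim} sets up the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them.
A lemma on satisfiability is left to the Appendix.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are binary, $z^+\triangleq\max\{z,0\}$, and $\beta$ always lies in $(-\infty,0)\cup(0,1)$.
The function $z\mapsto z^\beta/\beta$ is increasing and concave.
Hence $U_\beta$ is monotone, and for every random variable $Z$,
\begin{equation}
U_\beta(S)\le U_\beta(\E[S|Z]).\label{eq:jensen}
\end{equation}

A \emph{race} is a pair $(p,r)$ of positive probability vectors.
Write $\ell_i\triangleq p_i/r_i$, $\delta(p,r)\triangleq\sum_i(p_i-r_i)^+$, and
\begin{equation}
\psi(t)\triangleq\log\sum_ip_i\,\ell_i^{\,t}.
\end{equation}
The R\'enyi divergence is $D_a(p\|r)\triangleq\psi(a-1)/(a-1)$; it is nondecreasing in $a$ \cite{vEH}.
The relative entropy is denoted by $D(\cdot\|\cdot)$.
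If $p\ne r$, then $\psi$ is strictly convex and vanishes at $-1$ and $0$.
It thus has a unique minimizer $\beta_0\in(-1,0)$, and $\Ch(p,r)\triangleq-\psi(\beta_0)$ is the Chernoff information.

Let $(p^{(n)},r^{(n)})$ be the race obtained from the product race $(p^n,r^n)$ by merging sequences of the same type.
It has at most $(n+1)^m$ horses.
Merged sequences have equal likelihood ratios, so its R\'enyi divergences are $nD_a(p\|r)$, and $\delta(p^{(n)},r^{(n)})\ge\delta(p,r)$.

A \emph{meeting} is a positive PMF $P$ on $\{0,1\}^N$.
It governs $N$ successive races between two horses, each of which always pays $2$ for $1$.
Let $R$ be the uniform PMF on $\{0,1\}^N$, and let $\Lambda(x)\triangleq P(x)/R(x)$.
We call $P$ a \emph{copy} of the race $(p,r)$ if $X\sim P$ and $I\sim p$ can be coupled so that
\begin{equation}
|\log\Lambda(X)-\log\ell_I|\le1.\label{eq:copy}
\end{equation}
In that case, $|D_a(P\|R)-D_a(p\|r)|\le1$ for every order $a$.
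By \cite[Theorem~1]{BLP}, a race and its copies therefore have the same value to within one bit, whatever $\beta$.

The \emph{size} of a Boolean circuit is the length of its binary encoding, which may be padded.
A \emph{description} of $P$ is a circuit, of size at least $N$, that maps each history $u$ to $P(1|u)$, written as a ratio of integers.
A \emph{gambler} is a circuit that receives a description, a random seed, and a history $u$.
It outputs a ratio of integers $b(1|u)\in[0,1]$, the fraction of the current wealth placed on horse $1$; the remainder $b(0|u)$ is placed on horse $0$.
(Holding cash amounts to splitting evenly.)
Thus,
\begin{equation}
S=2^NB(X),\qquad B(x)\triangleq\prod_{t=1}^Nb(x_t|x^{t-1}),
\end{equation}
and $B$ is a PMF.
The expectation in $U_\beta(S)$ includes the seed.

Fix $(p,r)$, $\beta$, and $\tau\ge0$.
A number $w$ is \emph{$\tau$-achievable} if there is a constant $C$ with the following property.
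For every $d$, all sufficiently large $n$, and all $s\in[n,n^d]$, some gambler of size at most $2^{\tau n}s^C$ has $U_\beta(S)\ge wn$ on every size-$s$ description of a copy of $(p^{(n)},r^{(n)})$.
Let $W_\beta(\tau)$ be the supremum of these $w$.
Polynomial-size gamblers correspond to $\tau=0$.

Finally, let $\sigma\in[0,1]$ be the infimum of all $c>0$ such that, for every $d$ and all sufficiently large $k$, a circuit of size $2^{ck}$ decides the satisfiability of circuits with $k$ inputs and size $k^d$.
The nonuniform version of the ETH \cite{IP} implies $\sigma>0$, and that of the strong ETH implies $\sigma=1$.

\section{Results}
\label{sec:results}

For a race with $p\ne r$, define
\begin{equation}
F_\beta(0)\triangleq\begin{cases}D_{1+\beta}(p\|r)&\text{if $\beta\ge\beta_0$,}\\
\Ch(p,r)/|\beta|&\text{if $\beta<\beta_0$.}\end{cases}\label{eq:fzero}
\end{equation}

\begin{Theorem}
\label{thm:poly}
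Let $p\ne r$ have rational components, and assume $\sigma>0$.
Then,
\begin{equation}
W_\beta(0)=F_\beta(0)<D_\alpha(p\|r).
\end{equation}
For every $\beta$, this rate is attained by the strategy with final wealth $S=(1+\Lambda(X))/2$.
\end{Theorem}

This strategy divides the wealth once between cash and Kelly betting and never rebalances.
It does not depend on the gambler's attitude to risk.
Theorem~\ref{thm:poly} is a worst-case statement: for independent races, $g$ is of course easy to implement.
The hard copies consist of $O(n)$ races.

We next allow exponential size.
For $\tau>0$ and $\beta<0$, define
\begin{equation}
F_\beta(\tau)\triangleq\min\{D_\alpha(p\|r),\,F_\beta(0)+\tau\},\label{eq:fneg}
\end{equation}
and for $\tau>0$ and $\beta\in(0,1)$, define
\begin{equation}
F_\beta(\tau)\triangleq\min_{1+\beta\le a\le\alpha}\Bigl\{D_a(p\|r)+\Bigl(\frac a{a-1}-\frac1\beta\Bigr)\tau\Bigr\}.\label{eq:fpos}
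\end{equation}
Put $\tau^*\triangleq D_\alpha(p\|r)-F_\beta(0)$ if $\beta<0$, and $\tau^*\triangleq D(g\|p)$ if $\beta>0$.

\begin{Theorem}
\label{thm:curve}
Let $p\ne r$ have rational components, and let $\tau>0$.
\begin{enumerate}
\item We have $W_\beta(\tau)\ge F_\beta(\tau/\sigma)$, where the RHS means $D_\alpha(p\|r)$ if $\sigma=0$.
\item If $\sigma=1$, then $W_\beta(\tau)=F_\beta(\tau)$.
\item If $\tau<\tau^*$, then $W_\beta(\tau)=F_\beta(\tau)$ if and only if $\sigma=1$.
\end{enumerate}
\end{Theorem}

The third claim involves no hypothesis on complexity.
It shows that an improvement on $F_\beta(\tau)$ for one race, one $\beta$, and one $\tau$ would give an improvement for all rational races with $p\ne r$, all $\beta$, and all $\tau\in(0,\tau^*)$.

As an example, take $p=(\frac34,\frac14)$, $r=(\frac14,\frac34)$, and $\beta=\frac12$.
The unconstrained value is $\log\frac73$, whereas $F_\beta(0)=\log\frac{25}{12}$.
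If $\sigma=1$, then closing the gap requires the exponent $\tau^*\approx0.249$.

Behind both theorems is the fact that a limit on computation acts as a limit on stakes.
With about $K$ operations, the gambler can place about $K(p_i+r_i)$ on the outcomes that correspond to horse $i$.
Accordingly, define
\begin{equation}
V_\beta(p,r;K)\triangleq\frac1\beta\log\sum_ip_i\biggl[\frac{\min\{1,K(p_i+r_i)\}}{r_i}\biggr]^\beta.
\end{equation}
The next three propositions evaluate this quantity, attain it, and show that it cannot be exceeded.

\begin{Proposition}
\label{prop:limit}
Let $p\ne r$, and let $\frac1n\log K_n\to\tau\ge0$.
Then,
\begin{equation}
\lim_{n\to\infty}\frac1nV_\beta(p^{(n)},r^{(n)};K_n)=F_\beta(\tau).\label{eq:limit}
\end{equation}
Moreover, $\tau^*>0$, and $F_\beta$ is continuous, strictly increasing on $[0,\tau^*]$, and equal to $D_\alpha(p\|r)$ on $[\tau^*,\infty)$.
\end{Proposition}

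\begin{Proposition}
\label{prop:direct}
Fix a race $(p,r)$ and $\tau>0$, and let $c=1$ or $c\in(\sigma,1)$.
There is a constant $C$ such that for every $d$, all large $n$, and all $s\in[n,n^d]$, some deterministic gambler of size at most $2^{\tau n}s^C$ has
\begin{equation}
U_\beta(S)\ge V_\beta\bigl(p^{(n)},r^{(n)};2^{\lfloor\tau n/c\rfloor}\bigr)-O(\log n)\label{eq:direct}
\end{equation}
for all $\beta$ and all size-$s$ descriptions of copies of $(p^{(n)},r^{(n)})$.
\end{Proposition}

\begin{Proposition}
\label{prop:converse}
Let $\tau\ge0$, $\eta\in(0,1)$, and $C\ge1$.
Assume that
\begin{equation}
\sigma=1,\quad\text{or that}\quad\sigma>0\text{ and }\tau=0.\label{eq:hyp}
\end{equation}
Then, for some $d$ and infinitely many $n$, there is an $s\in[n,n^d]$ with the following property.
Let $(p,r)$ be any race with $p\ne r$, at most $n^C$ horses, and components with a common denominator at most $2^{Cn}$.
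For every gambler of size at most $2^{\tau n}s^C$, there is a size-$s$ description of a copy of $(p,r)$, with $N=O(n)$, on which for all $\beta$,
\begin{equation}
U_\beta(S)\le V_\beta\bigl(p,r;2^{(\tau+\eta)n}/\delta(p,r)\bigr)+1.\label{eq:converse}
\end{equation}
\end{Proposition}

If the gambler can evaluate the description but cannot read it, then the same construction gives a nonasymptotic bound that needs no hypothesis:

\begin{Proposition}
\label{prop:query}
Let the components of $p\ne r$ be multiples of $1/M$.
Consider a randomized strategy that has unlimited computation but learns about $P$ only by querying values $P(1|u)$, at most $T$ times along any sequence of winners.
For every $\beta$, there is a copy of $(p,r)$ with $N=2\lceil\log(4M^4)\rceil$ on which
\begin{equation}
U_\beta(S)\le V_\beta\bigl(p,r;(T+1)/\delta(p,r)\bigr)+1.\label{eq:query}
\end{equation}
\end{Proposition}

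We end with side information.
Let $p_{XY}$ and $r_X$ be positive rational PMFs on finite sets, with $p_{XY}\ne r_Xp_Y$.
A sequence $y$ is drawn from $p_Y^n$, and then a copy $P_y$ of the race $(p_{X|Y}^n(\cdot|y),r_X^n)$ is run.
The gambler receives $y$ and a description of $P_y$, and the expectation in $U_\beta$ includes $y$.
By \cite[Theorem~6]{BLP}, her best utility with unlimited computation is within one of $nD_\alpha(p_{X|Y}\|r_X|p_Y)$, where the conditional divergence is the one introduced there.
Define $\tilde W_\beta(0)$ like $W_\beta(0)$, requiring the guarantee for every family of size-$s$ descriptions of such copies.

\begin{Theorem}
\label{thm:side}
If $\sigma>0$, then $\tilde W_\beta(0)$ is given by \eqref{eq:fzero} for the race $(p_{XY},r_Xp_Y)$.
In particular, for $\beta\in(0,1)$,
\begin{equation}
\tilde W_\beta(0)=D_{1+\beta}(p_{X|Y}\,p_Y\|r_X\,p_Y).\label{eq:side}
\end{equation}
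\end{Theorem}

The RHS of \eqref{eq:side} is the expression that bounds the conditional divergence from above in \cite[Proposition~7]{BLP}, but at the order $1+\beta$.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorems~\ref{thm:poly} and \ref{thm:curve}]
We deduce both from Propositions~\ref{prop:limit}--\ref{prop:converse}.
Assume \eqref{eq:hyp}, and let $w$ be $\tau$-achievable with constant $C$.
After enlarging $C$, Proposition~\ref{prop:converse} applies to $(p^{(n)},r^{(n)})$.
Since $\delta(p,r)\le\delta(p^{(n)},r^{(n)})\le1$, we obtain $w\le F_\beta(\tau+\eta)$ from \eqref{eq:converse} and \eqref{eq:limit}.
Letting $\eta\downarrow0$ gives $W_\beta(\tau)\le F_\beta(\tau)$.

For the lower bound in Theorem~\ref{thm:poly}, bet the conditional probabilities of
\begin{equation}
\bar P\triangleq(P+R)/2,\label{eq:pbar}
\end{equation}
which can be computed exactly in polynomial size.
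By \eqref{eq:copy},
\begin{equation}
S=(1+\Lambda(X))/2\ge(1+\ell_I)/4,\label{eq:twofund}
\end{equation}
so $U_\beta(S)\ge V_\beta(p^{(n)},r^{(n)};1)-2$.
Together with Proposition~\ref{prop:limit}, this proves Theorem~\ref{thm:poly}.

Propositions~\ref{prop:limit} and \ref{prop:direct} give $W_\beta(\tau)\ge F_\beta(\tau/c)$.
Taking $c=1$ if $\sigma=1$, and $c\downarrow\sigma$ otherwise, proves the first claim of Theorem~\ref{thm:curve}.
The second follows from the first and the upper bound.
For the third, note that $F_\beta(\tau/\sigma)>F_\beta(\tau)$ when $\sigma<1$ and $0<\tau<\tau^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
For a probability vector $q$, put
\begin{align}
\Delta(q)&\triangleq D(q\|r)-D(q\|p)=\textstyle\sum_iq_i\log\ell_i,\\
\Phi_0(q)&\triangleq D(q\|r)-D(q\|p)/\beta,\\
\Phi(q)&\triangleq\Phi_0(q)-\bigl(\min\{D(q\|p),D(q\|r)\}-\tau\bigr)^+.
\end{align}
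By the method of types \cite[Section~11.1]{CT}, the type $q$ contributes $2^{n\beta\Phi(q)+o(n)}$ to the sum defining $V_\beta$, uniformly in $q$.
As $\Phi$ is continuous, the limit in \eqref{eq:limit} is $\max_q\Phi(q)$ if $\beta>0$, and $\min_q\Phi(q)$ if $\beta<0$.

We use the variational formula
\begin{equation}
\psi(t)=\max_q\{t\Delta(q)-D(q\|p)\},\label{eq:gibbs}
\end{equation}
whose unique maximizer is proportional to $p_i\ell_i^{\,t}$.
Because $\Phi_0(q)=\Delta(q)-D(q\|p)/(\alpha-1)$, it shows that $g$ is the unique maximizer of $\Phi_0$ if $\beta>0$ and the unique minimizer if $\beta<0$, with $\Phi_0(g)=D_\alpha(p\|r)$.
Note that $g\notin\{p,r\}$.

Let $\beta<0$.
Then $\Phi=\min\{\Phi_0,\tau+\Phi_1\}$, where $\Phi_1(q)\triangleq\Delta(q)^+-D(q\|p)/\beta$.
Now,
\begin{align}
\min_q\Phi_1(q)&=\max_{0\le\theta\le1}\min_q\{\theta\Delta(q)-D(q\|p)/\beta\}\label{eq:lima}\\
&=\max_{0\le\theta\le1}\psi(\theta\beta)/\beta\label{eq:limb}\\
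&=F_\beta(0),\label{eq:limc}
\end{align}
where \eqref{eq:lima} is the minimax theorem, the objective being affine in $\theta$ and convex in $q$;
\eqref{eq:limb} follows from \eqref{eq:gibbs}; and
\eqref{eq:limc} holds because $\psi$ is convex with minimizer $\beta_0$.
This proves \eqref{eq:limit}.
Also, $F_\beta(0)\le\Phi_1(g)<\Phi_0(g)$, so $\tau^*>0$.
The remaining claims can be read off \eqref{eq:fneg}.

Let $\beta>0$.
Where $\Delta(q)\ge0$, $\Phi(q)$ equals
\begin{equation}
\min_{0\le\theta\le1}\bigl\{\Delta(q)-(1/\beta-1+\theta)D(q\|p)+\theta\tau\bigr\}.\label{eq:limd}
\end{equation}
Where $\Delta(q)<0$, both $\Phi(q)$ and \eqref{eq:limd} are negative.
Since $\Phi(p)>0$, the two functions have the same maximum.
Exchange the maximum over $q$ with the minimum over $\theta$, apply \eqref{eq:gibbs}, and substitute $1/(a-1)=1/\beta-1+\theta$.
The result is the RHS of \eqref{eq:fpos}, which equals $D_{1+\beta}(p\|r)$ at $\tau=0$.
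This proves \eqref{eq:limit}.
Since $\Phi_0(g)>0$, we have $\Delta(g)>0$, so $\max_q\Phi(q)=\Phi_0(g)$ exactly when $\tau\ge D(g\|p)$.
Finally, $F_\beta$ is continuous, concave, and nondecreasing by \eqref{eq:fpos}, so it increases strictly until it reaches its maximum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:direct}]
Let $K\triangleq2^{\lfloor\tau n/c\rfloor}$ and $\set A_h\triangleq\{x:2^h\le\Lambda(x)<2^{h+1}\}$.
By \eqref{eq:copy}, all nonempty $\set A_h$ have their index in a set of $J=O(n)$ integers that does not depend on the copy.
With $\bar P$ as in \eqref{eq:pbar}, define for every string $u$ of length at most $N$
\begin{equation}
H_h(u)\triangleq1+K\bar P(\set A_h|u).
\end{equation}

We begin by estimating $H_h(u)$ to relative error $1/(4N)$ in size $2^{\tau n}s^{O(1)}$.
Exponents written $O(1)$ do not depend on $d$.
A circuit of size $s^{O(1)}$ can use a random string to sample a continuation of $u$ approximately from $\bar P(\cdot|u)$, and accept if the result lies in $\set A_h$.
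We can ensure that its acceptance probability $\xi$ satisfies $K|\xi-\bar P(\set A_h|u)|\le1/(16N)$.

Let $\Theta\in[s^4,2s^4)$ be a power of two.
Use a random affine map over the binary field to generate $K\Theta$ pairwise independent strings, and let $Z_t$ count the accepted strings among the first $t$.
There are $\nu=O(s)$ powers of two $t\le K\Theta$, and $\nu<\Theta/8$ for large $n$.
By Chebyshev's inequality, with probability at least $3/4$, all these $t$ satisfy
\begin{equation}
|Z_t-t\xi|\le2\sqrt{\nu t\xi}.\label{eq:cheb}
\end{equation}
Assume \eqref{eq:cheb}.
Take the smallest power of two $t$ with $Z_t\ge\Theta$, or $t=K\Theta$ if there is none.
In the first case, \eqref{eq:cheb} forces $t\xi\ge\Theta/2$.
In both cases, it then gives
\begin{equation}
|KZ_t/t-K\xi|\le2\sqrt{2\nu/\Theta}\,(1+K\xi)\le\frac{1+K\xi}{16N}
\end{equation}
for large $n$, because $N\le s$.
So $1+KZ_t/t$ has the required accuracy.
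Furthermore, $Z_{t/2}<\Theta$ and \eqref{eq:cheb} imply $t\xi<4\Theta$, and hence $Z_t<6\Theta$.

It thus suffices to compute $\min\{Z_t,6\Theta\}$ for each power of two $t$.
This can be done by finding accepted indices one at a time, bit by bit, while excluding those already found.
It takes $s^{O(1)}$ satisfiability tests on circuits with $\log(K\Theta)=\Omega(n)$ inputs and size $s^{O(1)}$.
Each test has size at most $(K\Theta)^cs^{O(1)}\le2^{\tau n}s^{O(1)}$, by exhaustive search if $c=1$ and by the definition of $\sigma$ otherwise.
There are $2^{O(s)}$ triples of a description, a string $u$, and an index $h$.
After taking the median of $O(s)$ independent runs, we can therefore fix the randomness so that the estimate $\hat H_h(u)$ is accurate for all of them.

We turn to the bets.
Let $B_h$ be the PMF whose conditional probability of $a\in\{0,1\}$ given $u$ is proportional to $\bar P(a|u)\hat H_h(ua)$.
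The gambler bets according to $B\triangleq\frac1J\sum_hB_h$, which takes $O(NJ)$ estimates per history.
Since $\sum_a\bar P(a|u)H_h(ua)=H_h(u)$,
\begin{equation}
B_h(a|u)\ge\Bigl(1-\frac1{2N}\Bigr)\bar P(a|u)\frac{H_h(ua)}{H_h(u)}.\label{eq:step}
\end{equation}
For $x\in\set A_h$, we obtain
\begin{align}
2^NB(x)&\ge\frac{1+\Lambda(x)}{4J}\cdot\frac{1+K}{1+K\bar P(\set A_h)}\label{eq:dira}\\
&\ge\frac1{8J}\min\Bigl\{K(1+\Lambda(x)),\frac1{R(\set A_h)}\Bigr\},\label{eq:dirb}
\end{align}
where \eqref{eq:dira} follows by multiplying \eqref{eq:step} along $x$, and
\eqref{eq:dirb} holds because $\bar P(\set A_h)\le(1+\Lambda(x))R(\set A_h)$.

It remains to compare \eqref{eq:dirb} with $V_\beta$.
For the rest of the proof, $p_i$, $r_i$, and $\ell_i$ refer to $(p^{(n)},r^{(n)})$.
Under the coupling \eqref{eq:copy}, let $S^*\triangleq\min\{1,K(p_I+r_I)\}/r_I$.
Then $U_\beta(S^*)$ is the first term on the RHS of \eqref{eq:direct}.
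We have $S^*\le K(1+\ell_I)$ and $\E[S^*/\ell_I]\le(n+1)^m$.
Moreover, $\ell_I\le2^{h+2}$ when $X\in\set A_h$, and $P(\set A_h)\ge2^hR(\set A_h)$.
Hence, for $x\in\set A_h$,
\begin{equation}
\E[S^*|X\in\set A_h]\le4\min\Bigl\{K(1+\Lambda(x)),\frac{(n+1)^m}{R(\set A_h)}\Bigr\}.
\end{equation}
By \eqref{eq:dirb}, the gambler's wealth is at least this conditional expectation divided by $32J(n+1)^m$.
Now \eqref{eq:direct} follows from \eqref{eq:jensen}.
\end{proof}

The converses use meetings in which $L$ fair coin flips select a \emph{cell}, which then governs $L$ further races.
The coin flips reveal nothing about where the cells lie.
The next lemma shows that each horse can nevertheless be confined to a small share of the cells.

\begin{Lemma}
\label{lem:cells}
Let the components of $p\ne r$ be multiples of $1/M$, let $\delta\triangleq\delta(p,r)$, and let $2^L\ge4M^4$.
There are between $2$ and $m^2+1$ cells $\kappa$, each consisting of a positive integer $n_\kappa$, a positive rational PMF $P_\kappa$ on $\{0,1\}^L$, and a labeling $\phi_\kappa\colon\{0,1\}^L\to\{1,\ldots,m\}$, such that $\sum_\kappa n_\kappa=2^L$ and, for all $i$, $\kappa$, and $v$,
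\begin{gather}
\sum_\kappa n_\kappa2^{-L}P_\kappa(\phi_\kappa=i)=p_i,\label{eq:cella}\\
\bigl|\log(2^LP_\kappa(v))-\log\ell_{\phi_\kappa(v)}\bigr|\le1,\label{eq:cellb}\\
\sum_{\kappa:\,i\in\operatorname{range}\phi_\kappa}n_\kappa2^{-L}\le(p_i+r_i)/\delta.\label{eq:cellc}
\end{gather}
\end{Lemma}

\begin{proof}
We split the horses into groups whose $p$-mass equals their $r$-mass.
A horse with $p_i=r_i$ forms a group by itself.
For each pair $(i,j)$ with $p_i>r_i$ and $p_j<r_j$, form a group from the fraction $(r_j-p_j)/\delta$ of horse $i$ and the fraction $(p_i-r_i)/\delta$ of horse $j$.
Every horse is used up exactly, and both masses of the group $(i,j)$ equal
\begin{equation}
(p_ir_j-p_jr_i)/\delta.\label{eq:mass}
\end{equation}
Let $w_\kappa$ be the mass of group $\kappa$, and let $p^\kappa$ and $r^\kappa$ be its two normalized mass vectors.
Then $p_i^\kappa=\ell_ir_i^\kappa$ and $\sum_\kappa w_\kappa p^\kappa=p$.
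All $w_\kappa$ and all nonzero $r_i^\kappa$ are at least $M^{-2}$.
By \eqref{eq:mass}, the groups containing horse $i$ have total mass at most $\max\{p_i,r_i\}/\delta$.
There are at most $m^2\le M^2$ groups.

Put $n_\kappa\triangleq\lfloor2^Lw_\kappa\rfloor-1\ge1$ and $e_\kappa\triangleq2^Lw_\kappa-n_\kappa\in[1,2)$.
Collect the remainders in one more group, with $n_0\triangleq\sum_\kappa e_\kappa$ and
\begin{equation}
(p^0,r^0)\triangleq\frac1{n_0}\sum_\kappa e_\kappa\,(p^\kappa,r^\kappa).
\end{equation}
The number $n_0$ is an integer below $2M^2$.
Hence $n_02^{-L}\le1/M\le\min\{p_i,r_i\}$, and the nonzero components of $r^0$ are at least $1/(2M^4)$.

In every group, each nonzero $2^Lr_i^\kappa$ is thus at least $2$.
Round these numbers up or down to integers that sum to $2^L$; each changes by a factor in $(\frac12,\frac32)$.
Give the label $i$ to an interval of that many strings, and let $P_\kappa$ spread the mass $p_i^\kappa$ evenly over the interval.
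Then \eqref{eq:cella}--\eqref{eq:cellc} hold.
\end{proof}

A \emph{layout} is a map $\pi$ from $\{0,1\}^L$ to the cells that takes each value $\kappa$ exactly $n_\kappa$ times.
It defines the meeting
\begin{equation}
P_\pi(z,v)\triangleq2^{-L}P_{\pi(z)}(v),\qquad z,v\in\{0,1\}^L.
\end{equation}
By \eqref{eq:cella} and \eqref{eq:cellb}, $P_\pi$ is a copy of $(p,r)$, with $I=\phi_{\pi(z)}(v)$ when $X=(z,v)$.
For a given strategy, let $\mu_\kappa$ be the expected $B$-mass of $\{(z,v):\pi(z)=\kappa\}$.

\begin{Lemma}
\label{lem:stakes}
If $\mu_\kappa\le Kn_\kappa2^{-L}$ for all $\kappa$, then $U_\beta(S)\le V_\beta(p,r;K/\delta)+1$ for all $\beta$.
This also holds for a random layout, if all expectations include it.
\end{Lemma}

\begin{proof}
Let $b_i$ be the expected $B$-mass of the strings labeled $i$.
By \eqref{eq:cellc}, $b_i\le\min\{1,K(p_i+r_i)/\delta\}$.
The contribution of a string $x$ to the expected wealth is $\Lambda(x)B(x)$, so \eqref{eq:cella} and \eqref{eq:cellb} give $\E[S|I=i]\le2\ell_ib_i/p_i=2b_i/r_i$.
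Apply \eqref{eq:jensen}.
\end{proof}

When $\beta>0$, the gambler can profit from locating any one of many rare cells, and she may choose which.
We therefore need satisfiability instances that are hard simultaneously.

\begin{Lemma}
\label{lem:hard}
Assume \eqref{eq:hyp}.
Let $\lambda\ge\tau+1$, let $\epsilon\in(0,1)$, let $C'$ be a positive integer, and write $n\triangleq\lfloor k/\lambda\rfloor$.
For some $d$ and infinitely many $k$, there are an $s_0\in[k,k^d]$ and a nonempty set $\set H$ of uniquely satisfiable circuits with $k$ inputs and size $s_0$ such that the following holds.
Every randomized circuit of size at most $2^{\tau n}s_0^{C'}$ finds the solution with probability at least $2^{-k+(\tau+\epsilon)n}$ for less than a fraction $s_0^{-C'}$ of the inputs in $\set H$.
\end{Lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
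Apply Lemma~\ref{lem:hard} with $\lambda\triangleq\tau+4C+2$, with $\epsilon\triangleq\eta/2$, and with a constant $C'$ specified below.
Take one of the resulting $k$, sufficiently large, together with its $n$, $s_0$, and $\set H$.
Since $k\ge4Cn+2$, Lemma~\ref{lem:cells} applies to the given race with $L\triangleq k$.
Let $G$ be the number of cells, and let $a\triangleq\lceil\log G\rceil=O(\log n)$.

We first construct the layout.
Some cell $\kappa^*$ has $n_{\kappa^*}\ge2^{L-a}$.
Call a cell $\kappa$ \emph{rare} if $n_\kappa\le2^{L-2a}$; the cell $\kappa^*$ is not rare.
Assign to the rare cells distinct prefixes $c_\kappa\in\{0,1\}^{2a}$, using the lexicographically first ones.
For each rare $\kappa$, put
\begin{equation}
j_\kappa\triangleq L-2a-\lceil\log n_\kappa\rceil\ge0,\label{eq:jk}
\end{equation}
choose a circuit $f_\kappa\in\set H$, and write its solution as $(y_\kappa,y'_\kappa)$, where $y_\kappa$ has $j_\kappa$ bits.
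Parse a string with prefix $c_\kappa$ as $z=(c_\kappa,y,e)$, where $y$ has $j_\kappa$ bits and $e$ is read as a nonnegative integer.
Set
\begin{equation}
\pi(z)\triangleq\begin{cases}\kappa&\text{if $f_\kappa(y,y'_\kappa)=1$ and $e<n_\kappa$,}\\
\kappa^*&\text{otherwise.}\end{cases}
\end{equation}
Each rare $\kappa$ now occurs exactly $n_\kappa$ times, and $\kappa^*$ occurs at most $G2^{L-2a}\le n_{\kappa^*}$ times.
Complete $\pi$ to a layout by assigning the remaining strings, in intervals, to the cells that are not rare.

The first $L$ conditional probabilities of $P_\pi$ are $1/2$.
The others are ratios of $P_{\pi(z)}$-masses of intervals, and these can be computed from $n^{O(1)}$ stored rationals of $n^{O(1)}$ bits each.
Hence $P_\pi$ has a description of size $s\triangleq s_0^{C_1}$, where the integer $C_1$ depends only on $C$ and $\lambda$.
The description is a fixed circuit into which the pairs $(f_\kappa,y'_\kappa)$ are inserted as constants.
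The strings $y_\kappa$ are not needed to write it down.
Note that $s$ is polynomially bounded in $n$ and depends on neither the race nor the gambler.

We next choose the circuits $f_\kappa$.
Draw them independently and uniformly from $\set H$.
Fix a rare $\kappa$, condition on the circuits of the other rare cells, and hardwire their pairs into the following solver.
On input $f\in\set H$, it guesses $y'\in\{0,1\}^{k-j_\kappa}$ uniformly and inserts $(f,y')$ into the description.
It then draws a seed and generates a sequence of winners, using the gambler's bets as conditional probabilities.
If the sequence begins with $(c_\kappa,y)$, it outputs $(y,y')$.

Each winner can be generated by rejection sampling, with $O(\log N)$ comparisons of integers and failure probability at most $1/(2N)$.
So, given the seed and a correct guess, each $x$ is generated with probability at least $B(x)/2$.
The solver therefore succeeds on $f_\kappa$ with probability at least $2^{-(k-j_\kappa)}\mu_\kappa/2$.
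Its size is at most $2^{\tau n}s_0^{C'}$ for a constant $C'$ depending only on $C$ and $\lambda$, which we also take large enough that $s_0^{C'}\ge G$.

By Lemma~\ref{lem:hard}, except with probability less than $1/G$,
\begin{align}
\mu_\kappa&\le2^{1-j_\kappa+(\tau+\epsilon)n}\\
&\le2^{2a+2+(\tau+\epsilon)n}\,n_\kappa2^{-L},\label{eq:mu}
\end{align}
where \eqref{eq:mu} follows from \eqref{eq:jk}.
By the union bound, some choice of the circuits satisfies \eqref{eq:mu} for all rare cells.
The other cells satisfy \eqref{eq:mu} because its RHS exceeds one.
For large $n$, we have $2a+2\le\eta n/2$, so Lemma~\ref{lem:stakes} gives \eqref{eq:converse}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:query}]
Let $L\triangleq\lceil\log(4M^4)\rceil$, and draw the layout uniformly.
Generate winners according to the strategy's own bets, so that their conditional law is $B$.
Each query reveals at most one value $\pi(z)$.
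Count the first $L$ winners as one more inspected string $z$, and add dummy inspections so that exactly $\min\{T+1,2^L\}$ distinct strings are inspected.
By symmetry, the cell of each is $\kappa$ with probability $n_\kappa2^{-L}$.
Hence $\mu_\kappa\le(T+1)n_\kappa2^{-L}$.
Lemma~\ref{lem:stakes} gives \eqref{eq:query} with the expectation taken also over the layout, so \eqref{eq:query} holds for some fixed layout.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:side}]
Let $(X^n,Y^n)\sim p_{XY}^n$, and put $\ell\triangleq\prod_tp(X_t|Y_t)/r(X_t)$.
Because $z/2\le\min\{1,z\}\le z$ for $z\in[0,2]$, Proposition~\ref{prop:limit} with $K_n=1$ shows that $\frac1nU_\beta(1+\ell)$ tends to the claimed value.
The strategy \eqref{eq:twofund}, applied to $P_y$, attains this rate.

For the converse, fix $y$, hardwire it into the gambler, and merge the sequences $x^n$ that have the same joint type with $y$.
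The resulting race has polynomially many horses and a common denominator $2^{O(n)}$.
Its $\delta$ is either zero or at least the smallest nonzero single-letter value $\delta(p_{X|Y}(\cdot|y_t),r_X)$.
In the second case, Proposition~\ref{prop:converse} with $\tau=0$ supplies a copy $P_y$ for which
\begin{multline}
\frac1\beta\log\E[S^\beta|Y^n=y]\\
\le\frac1\beta\log\E[(1+\ell)^\beta|Y^n=y]+\eta n+O(1).\label{eq:sidea}
\end{multline}
The infinite set of $n$, the size $s$, and the $O(1)$ term do not depend on $y$.
In the first case, take $P_y=R$.
The conditional mean of $S$ is then one, so \eqref{eq:sidea} holds by Jensen's inequality.
Averaging over $y$ gives $U_\beta(S)\le U_\beta(1+\ell)+\eta n+O(1)$, and $\eta$ can be arbitrarily small.
\end{proof}

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Suppose that the lemma fails.
Then for every $d$, all large $k$, all $s_0\in[k,k^d]$, and every nonempty set of uniquely satisfiable circuits with $k$ inputs and size $s_0$, some solver of size at most $2^{\tau n}s_0^{C'}$ reaches the stated success probability on at least a fraction $s_0^{-C'}$ of the set.

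Start with the set of all such circuits, which has at most $2^{s_0}$ elements.
Repeatedly choose a solver and remove the circuits on which it reaches that probability.
After at most $s_0^{C'+1}$ rounds, none is left.
Running all the chosen solvers and checking their outputs gives one solver, of size $2^{\tau n}s_0^{O(1)}$, that reaches the probability on every uniquely satisfiable input.

By the isolation lemma \cite{VV}, \cite[Chapter~17]{AB}, conjoining a satisfiable $k$-input circuit with a random number, at most $k+1$, of random parity constraints leaves exactly one solution with probability at least $1/(8k)$.
This increases the size only polynomially.
Thus, for every $d$, all large $k$, and all $s_0\in[k,k^d]$, a randomized circuit $A$ of size $2^{\tau n}s_0^{O(1)}$ finds a solution of every satisfiable input of size $s_0$ with probability at least
\begin{equation}
\vartheta\triangleq2^{-k+(\tau+\epsilon)n}/(8k).
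\end{equation}
Here, $\vartheta\le1$ because $\lambda\ge\tau+1$.
Repeating $A$ independently $O(s_0/\vartheta)$ times reduces the failure probability below $2^{-s_0}$, so one choice of the randomness works for all inputs.
The resulting circuit has size $2^{k-\epsilon n}s_0^{O(1)}$.
Hence $\sigma\le1-\epsilon/\lambda$, which rules out the first alternative in \eqref{eq:hyp}.

Now let $\tau=0$.
We follow the amplification argument of \cite{PP}.
Fix $\theta\in(1-\epsilon/\lambda,1)$, and put $k'\triangleq\lceil\theta k\rceil$, so that $2^{k'}\vartheta\ge2$ for large $k$.
Let $\omega$ be a random affine map from $\{0,1\}^{k'}$ to the random strings of $A$.
Given a circuit $f$, form
\begin{equation}
f'(y)\triangleq f\bigl(A(f;\omega(y))\bigr),\qquad y\in\{0,1\}^{k'}.
\end{equation}
This circuit has size $s_0^{O(1)}$ and can be produced in size $s_0^{O(1)}$.
If $f$ is unsatisfiable, then so is $f'$.
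If $f$ is satisfiable, then so is $f'$ with probability at least $1/2$, by pairwise independence and Chebyshev's inequality.

Apply this reduction $j$ times, where $j$ is a constant.
All sizes remain polynomial in $k$, so the required solvers exist for large $k$.
The final circuit has $\theta^jk+O(1)$ inputs, and we test it exhaustively.
This procedure never accepts an unsatisfiable $f$, and it accepts a satisfiable $f$ with probability at least $2^{-j}$.
Repeating it $O(2^js_0)$ times and fixing the randomness shows that $\sigma\le\theta^j$.
Since $j$ is arbitrary, $\sigma=0$, which rules out the second alternative in \eqref{eq:hyp}.
\end{proof}

\end{document}
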